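# Private Variable-Length Coding Without Access to the Private Data: Optimal Rate and Key Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study lossless compression of useful data $Y$ when the codeword must be exactly independent of a correlated private attribute $X$. The encoder observes only $Y$ and a shared secret key, and it may randomize. For every i.i.d. source on finite alphabets, we determine the optimal rate when the key takes at least $r$ values per letter, where $r$ is the rank of the leakage matrix $P_{X|Y}$. This covers the key sizes $|\mathcal X|$ and $|\mathcal Y|$ used in earlier work. Apart from one boundary case, which we also solve, the rate is the supremum of the Rényi entropies of order greater than one over the affine hull of the distributions $P_{Y|X=x}$. Vectors with negative entries must be included. We then study the least key rate at which any code exists. It equals $\log r$ exactly when $P_{X|Y}$ has $r$ distinct columns, and it equals the maximal leakage for perfectly representable sources. For an explicit family of sources, its growth is given by the exponent of matrix multiplication.

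## I. Introduction

An encoder has to deliver a random variable (RV) $Y$ without error over a public channel. An adversary reads the codeword $C$ and is interested in a private attribute $X$ that is correlated with $Y$. The encoder and the decoder share a key $W$ of size $M$. We ask for the least expected length $\mathbb L(P_{XY},M)$ of a codeword that is independent of $X$, and for the least key size that makes such a codeword possible.

The case $X=Y$ is Shannon's cipher system [1], where both the key and the codeword need $\log|\mathcal Y|$ bits [2]. In [3], Shkel, Blum and Poor introduced compression under secrecy by design. They gave a two-part code, which sends a one-time pad of $X$ and a functional representation of $Y$, and they characterized fundamental limits when $X$ is a function of $Y$. Other secrecy measures are compared in [4].

In [5], Zamani, Oechtering, Gündüz and Skoglund formulate the problem for an encoder with input $(Y,W)$. They improve the upper bounds of [3] when $|\mathcal Y|\le|\mathcal X|$, and on a class $\hat{\mathcal P}_{XY}$ of sources, using the linear program for perfect privacy in [6]. That class has since been characterized in [7], where its members are called perfectly representable. In [8], the two-part code is improved by means of minimum entropy couplings.

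These bounds do not match in general. Moreover, the two-part code encrypts $X$, so the encoder has to know $X$. Example 2 shows that its length can be far out of reach for an encoder that sees only $Y$.

In this work we consider the model of [5], with finite alphabets and a randomized encoder. Let $r=\operatorname{rank}(P_{X|Y})$, let $\mathcal A$ be the affine hull of the vectors $P_{Y|X=x}$, and define
$$R^*=\sup_{\alpha>1}\ \sup_{v\in\mathcal A}H_\alpha(v),\qquad H_\alpha(v)=\frac1{1-\alpha}\log\sum_y|v(y)|^\alpha. \tag{1}$$
Our main result, Theorem 3, concerns i.i.d. blocks with a key of $m\ge r$ values per letter. The optimal rate is $R^*$, except when $m=r$ and $P_{X|Y}$ has exactly $r$ distinct columns. In that case a two-part code is rate-optimal, and we give its rate.

Two steps of the proof are of separate interest. Theorem 1 finds the one-shot length within $O(\log\log|\mathcal Y|)$ bits, using $\log r+O(\log\log|\mathcal Y|)$ key bits. Theorem 2 shows that block coding reduces the key rate strictly below $\log r$ whenever $P_{X|Y}$ has more than $r$ distinct columns. It also shows that on $\hat{\mathcal P}_{XY}$ the least key rate is the maximal leakage [9], a quantity that also governs exact channel simulation [10]. Finally, Theorem 4 shows that the least key rates of general sources determine the exponent of matrix multiplication.

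Several tools are borrowed. The rounding in Theorem 1 is of Beck–Fiala type [11]. The flat functions below correspond to similar tests in statistics, which Linnik studied using several complex variables [12]. The multiplier in Lemma 3 is Pólya's [13]. Lists that hide a latent attribute appear in [14]. Lemma 5 is an analogue, for nonnegative coefficients, of the strict submultiplicativity of tensor rank in [15].

## II. System Model and Problem Formulation

Let $P=P_{XY}$ be a distribution on finite alphabets with positive marginals, and let $q=|\mathcal Y|\ge2$. We write $P^n$ for $n$ i.i.d. copies. Logarithms are to base 2.

The key $W$ is uniform on $\{1,\dots,M\}$ and independent of $(X,Y)$. The encoder is a stochastic map from $(Y,W)$ to a codeword $C$ in a finite prefix-free set of binary strings. Its randomness is local, as in the constructions of [5]. The decoder is a function $\mathcal D$. By a *code* we mean a pair that satisfies
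$$\mathbb P(\mathcal D(C,W)=Y)=1,\qquad I(C;X)=0.$$
Following [5], we constrain the length for every value of the key:
$$\mathbb L(P,M)=\inf_{\text{codes}}\ \max_w\ \mathbb E\big[\,|C|\ \big|\ W=w\big].$$
Let $M^*(P)$ be the least $M$ for which a code exists. The least key rate is
$$\kappa(P)=\lim_{n\to\infty}\tfrac1n\log M^*(P^n).$$
The limit exists because codes with independent keys can be concatenated.

Let $V\subseteq\mathbb R^{\mathcal Y}$ be the span of the vectors $P_{Y|X=x}$, and put $\sigma(v)=\sum_yv(y)$. Then $\dim V=r$ and $\mathcal A=\{v\in V:\sigma(v)=1\}$. For $P^n$ the corresponding space is $V^{\otimes n}$.

We call $\phi:\mathcal Y\to\mathbb R$ *flat* if $\mathbb E[\phi(Y)|X=x]$ does not depend on $x$, and we denote the common value by $\bar\phi$. Equivalently, $\langle v,\phi\rangle=\bar\phi\,\sigma(v)$ for all $v\in V$. Since $X-Y-C$ is a Markov chain, privacy means that $y\mapsto P(c|y)$ is flat for every $c$. Losslessness gives $P(c|y)\le\mathbb P(\mathcal D(c,W)=y)$, and hence
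$$\sum_yP(c|y)\le1\quad\text{for every }c. \tag{2}$$

We use two classes of sources.

- $P$ is a *partition source* if $P_{X|Y}$ has exactly $r$ distinct columns. We then let $S=S(Y)\in\{1,\dots,r\}$ be the index of the column of $Y$. Every source with $X=f(Y)$ is of this kind.
- $P\in\hat{\mathcal P}_{XY}$ if some finite RV $U$ satisfies $X-Y-U$, $I(X;U)=0$ and $H(Y|X,U)=0$. By [5, Lemmas 2 and 3], this is the class studied there.

## III. Main Results

We begin with a converse and a one-shot coding theorem. We then solve the one-shot linear program asymptotically and study the key size. These steps are combined in Theorem 3.

**Lemma 1.** *For all $n$ and $M$, we have $\mathbb L(P^n,M)\ge nR^*$.*

*Proof.* Let $v\in\mathcal A$ and $\alpha>1$. Flatness gives $P(c)=\sum_{y^n}v^{\otimes n}(y^n)P(c|y^n)$. By (2) and Hölder's inequality,
$$P(c)^\alpha\le\sum_{y^n}|v^{\otimes n}(y^n)|^\alpha P(c|y^n).$$
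Summing over $c$ gives $H_\alpha(P_C)\ge nH_\alpha(v)$. Finally, $\mathbb E|C|\ge H(C)\ge H_\alpha(P_C)$. ∎

For the next result, put $L=\lceil\log q\rceil$ and define the linear program
$$\Lambda(P)=\min\Big\{\sum_{\ell=0}^L\ell\,\bar\phi_\ell\ :\ \phi_\ell\ge0\text{ flat},\ \ \sum_{\ell}\phi_\ell=1,\ \ \|\phi_\ell\|_1\le2^\ell\Big\}. \tag{3}$$

**Theorem 1.** *For every $P$ and $M$, we have $\mathbb L(P,M)\ge\Lambda(P)$. There is an absolute constant $c_0$ such that, for every $M\ge c_0rL^2$,*
$$\mathbb L(P,M)\le\Lambda(P)+c_0\log(L+1).$$

*Proof.* Given a code, let $\phi_\ell(y)=\mathbb P(\min(|C|,L)=\ell\mid Y=y)$. These functions are feasible in (3), by (2) and $q\le2^L$. This proves the lower bound. We prove the upper bound in three steps.

*Step 1: a private mechanism with short lists.* Take an optimal vertex of (3). Besides nonnegativity there are at most $q+(L+1)r$ constraints, so at most this many variables are positive. Every $y$ has a positive variable. Thus at most $(L+1)r$ symbols have more than one, and
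$$|\operatorname{supp}\phi_\ell|\le2^\ell+(L+1)r.$$

A flat $\phi\ge0$ with support size $N$ can be halved as follows. Consider the functions $t:\operatorname{supp}\phi\to[0,1]$ for which the quantities
$$\langle v,t\phi\rangle\ \ (v\in V),\qquad \sum_yt(y)\phi(y),\qquad \sum_yt(y)$$
take the same values as for $t\equiv\frac12$. A vertex of this polytope has at most $r+2$ fractional entries. For this vertex, $t\phi$ and $(1-t)\phi$ are flat and have norm $\|\phi\|_1/2$. Each has support size at most $N/2+r+2$.

Put $b=\lceil\log(L+1)\rceil$ and apply $\ell+b$ rounds of halving to $\phi_\ell$. Over all $\ell$, this gives at most $2^{L+1+b}$ flat functions $\psi_u\ge0$ with
$$\sum_u\psi_u=1,\qquad\|\psi_u\|_1\le1,\qquad|\operatorname{supp}\psi_u|\le s:=3r+5.$$
Let $\ell(u)$ be the level from which $\psi_u$ comes. Then $\sum_u\ell(u)\bar\psi_u=\Lambda(P)$, and the labels $u$ have a prefix-free description with $\ell(u)+2b$ bits.

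*Step 2: correlating the label with the key.* Let $J$ be an integer, chosen below, and suppose that $M\ge sJ^2$. Divide the keys into $s$ groups whose sizes differ by at most one. Each group has at least $J^2$ keys, so it can be divided into blocks of size $J$ or $J+1$.

Partition the circle $\mathbb R/\mathbb Z$ into arcs $A_1,\dots,A_s$ whose lengths are the probabilities of the groups. These lengths are at most $2/s$. For each $y$, also partition the circle into arcs $I_{u,y}$ of lengths $\psi_u(y)$.

Let $K=L^2(L+4)$, and draw independent uniform shifts $\xi_{k,y}$ for $1\le k\le K$ and $y\in\mathcal Y$. Call $y$ a *candidate* for $(k,a,u)$ if $\psi_u(y)>0$ and $A_a+\xi_{k,y}$ meets $I_{u,y}$. For a fixed triple these events are independent, and their probabilities sum to at most $\|\psi_u\|_1+s(2/s)\le3$. Hence the triple has more than $J$ candidates with probability at most $e^32^{-J}$. There are $2^{O(L)}$ triples. We can therefore choose $J=O(L)$ so that, with probability above $\frac12$, every triple has at most $J$ candidates.

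Next, let
$$Z_{k,a}=\sum_{y,u}P_Y(y)\,\ell(u)\,\frac{|(A_a+\xi_{k,y})\cap I_{u,y}|}{|A_a|}.$$
For fixed $a$, these RVs are independent, lie in $[0,L]$ and have mean $\Lambda(P)$. By Hoeffding's inequality,
$$\frac1K\sum_kZ_{k,a}\le\Lambda(P)+1\quad\text{for all }a, \tag{4}$$
except with probability at most $se^{-2(L+4)}<\frac12$. Fix shifts that have both properties.

*Step 3: the code.* Suppose that the key lies in group $a$, at position $p$ of a block of size $g\in\{J,J+1\}$. On input $y$, the encoder draws $k$ uniformly and draws $\Theta$ uniformly from $A_a$. It finds the label $u$ with $\Theta+\xi_{k,y}\in I_{u,y}$. Then $y$ is a candidate for $(k,a,u)$, say number $i\in\{0,\dots,J-1\}$. The encoder draws $z\in\mathbb Z_{J(J+1)}$ uniformly subject to $z\equiv i+p\pmod g$, and sends $(k,u,z)$.

The decoder knows $a$, $g$ and $p$, so it recovers $i$ and then $y$. Given $y$, $k$, $\Theta$ and the block, the position $p$ is uniform, and hence so is $z$. Also, $\Theta$ is uniform on the circle and independent of $(k,Y)$. Therefore
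$$P(k,u,z|y)=\frac{\psi_u(y)}{KJ(J+1)},$$
which is flat. By (4), the expected length for each key is at most
$$\Lambda(P)+1+2b+\lceil\log K\rceil+\lceil\log J(J+1)\rceil=\Lambda(P)+O(\log(L+1)).$$
Since $sJ^2=O(rL^2)$, the theorem follows. ∎

To evaluate $\Lambda(P^n)$ we need an exactly flat replacement for the indicator of a typical set. We obtain it by extending polynomials from the complex span $V_{\mathbb C}$ of $V$ to $\mathbb C^q$.

Let $\Delta$ be the probability simplex on $\mathcal Y$. For $T\in\Delta$, write $|z|^T=\prod_y|z_y|^{T(y)}$, with $0^0=1$. For a bounded upper semicontinuous function $h$ on a compact subset of $\Delta$, define
$$N_h(z)=\max_T2^{h(T)}|z|^T,\qquad z\in\mathbb C^q.$$
This function is homogeneous of degree one and nondecreasing in each $|z_y|$. It is also continuous. Indeed, it is a supremum of continuous functions of $z$, and it is a maximum over a compact set of a jointly upper semicontinuous function. For the entropy $H$ on $\Delta$ we have $N_H(z)=\|z\|_1$. We index monomials of degree $n$ as $z^{nT}$, where $T$ is an $n$-type.

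**Lemma 2.** *Let $h$ be bounded, concave and upper semicontinuous on $\Delta$, and let $\epsilon>0$. There is a constant $K$, independent of $n$, with the following property. Let $G$ be a real homogeneous polynomial of degree $n$ with $|G|\le BN_h^n$ on $V_{\mathbb C}$, where $B>0$. Then $G$ agrees on $V$ with a real polynomial $\sum_Tc_Tz^{nT}$ such that*
$$|c_T|\le KB\,2^{n(h(T)+\epsilon)}\quad\text{for all }n\text{-types }T.$$

*Proof.* We use two classical facts [16, §2.5 and §7.4].

1. A logarithmically convex complete Reinhardt domain is a domain of holomorphy.
2. Every holomorphic function on a closed complex submanifold of a domain of holomorphy extends holomorphically to the domain (Cartan).

They apply to $\Omega=\{N_h<1\}$ and its submanifold $\Omega\cap V_{\mathbb C}$. Restriction is thus a continuous linear surjection between the Fréchet spaces of holomorphic functions on these sets, and so it is open. The set $\Omega_\epsilon=\{N_h\le2^{-\epsilon}\}$ is compact. Hence there is $K$ such that every holomorphic function bounded by $1$ on $\Omega\cap V_{\mathbb C}$ has an extension bounded by $K$ on $\Omega_\epsilon$.

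In particular, the restriction of $G$ has an extension bounded by $KB$ on $\Omega_\epsilon$. The degree-$n$ part $\sum_Tc_Tz^{nT}$ of its Taylor series at $0$ agrees with $G$ on $V_{\mathbb C}$. For a positive vector $z$, Cauchy's estimate on the polydisc with radii $2^{-\epsilon}z/N_h(z)$ gives
$$|c_T|\le KB\big(2^\epsilon N_h(z)/|z|^T\big)^n.$$
By the biconjugate theorem for concave functions, $\inf_{z>0}N_h(z)/|z|^T=2^{h(T)}$. Taking real parts of the coefficients completes the proof. ∎

**Lemma 3.** *Let $R>R^*$ and $0<\delta<1$. For all large $n$ there is a function $\phi:\mathcal Y^n\to[0,1]$, flat for $P^n$, with $\bar\phi\ge1-\delta$ and $\|\phi\|_1\le2^{nR}$.*

*Proof.* If $R\ge\log q$, take $\phi=1$. Otherwise choose $R_1>R^*$ and an integer $d\ge2$ such that $R_1+\eta\log q<R$, where $\eta=1/d$. Assume for now that $d$ divides $n$, and put $k=(1-\eta)n$.

Let $h_1=\min(H,R_1)$ and $N_1=N_{h_1}$. Let $N_2(z)$ be the maximum of $2^{H(T)}|z|^T$ over $\{T:H(T)\ge R_1\}$.

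*Step 1: the role of $R^*$.* We claim that
$$|\sigma(z)|\le N_1(z)\quad\text{on }V_{\mathbb C}. \tag{5}$$
By homogeneity we may assume that $\sigma(z)=1$. Then $v=\operatorname{Re}z\in\mathcal A$ and $N_1(z)\ge N_1(v)$. Let $T$ range over the distributions on $\operatorname{supp}v$. The minimax theorem gives
$$\log N_1(v)=\min_{0\le\theta\le1}\max_T\Big[\theta H(T)+(1-\theta)R_1+\sum_yT(y)\log|v(y)|\Big].$$
For $0<\theta<1$, the inner maximum equals $(1-\theta)(R_1-H_{1/\theta}(v))\ge0$. It is continuous on $[0,1]$, so (5) holds.

*Step 2: a first approximation.* For a sequence $y^k$ of type $T$, let $\phi_1(y^k)=2^{k(h_1(T)-H(T))}\le1$. Define
$$F_1(z)=\sum_{y^k}\phi_1(y^k)\,z_{y_1}\cdots z_{y_k},\qquad F_0=F_1\,\sigma^{n-k}=\sum_Tf_Tz^{nT}.$$
By the standard bounds on type classes, the coefficient of $z^{kT}$ in $F_1$ lies between $(n+1)^{-q}2^{kh_1(T)}$ and $2^{kh_1(T)}$. Also, $f_T$ is at most the size $\binom n{nT}$ of the type class of $T$. Put
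$$h(T)=\max\{(1-\eta)h_1(T')+\eta H(T''):\ T',T''\in\Delta,\ (1-\eta)T'+\eta T''=T\}.$$
This function is bounded, concave and upper semicontinuous, and $N_h(z)=N_1(z)^{1-\eta}\|z\|_1^\eta$.

Uniformly over $n$-types $T$, we have
$$f_T\ge2^{nh(T)-o(n)}. \tag{6}$$
To see this, take optimal $T',T''$. Round each entry of $kT'$ up or down to obtain an integer vector $a$ with sum $k$. Since $kT'\le nT$ and $nT$ is integral, we have $a\le nT$. The coefficient of $z^a$ in $F_1$, multiplied by that of $z^{nT-a}$ in $\sigma^{n-k}$, is a lower bound on $f_T$. Uniform continuity of $h_1$ and $H$ gives (6).

*Step 3: the error on $V_{\mathbb C}$.* Let $G=\sigma^n-F_0=\sigma^{n-k}(\sigma^k-F_1)$. By (5), we have $|\sigma^k-F_1|\le2(n+1)^qN_1^k$ on $V_{\mathbb C}$. Only types with $H(T)\ge R_1$ occur in $\sigma^k-F_1$, so we also have $|\sigma^k-F_1|\le(n+1)^qN_2^k$. Hence, for nonzero $z\in V_{\mathbb C}$,
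$$|G(z)|\le2(n+1)^q\big(\rho(z)N_h(z)\big)^n,\qquad\rho(z)=\Big(\frac{|\sigma(z)|}{\|z\|_1}\Big)^{\eta}\min\Big(1,\frac{N_2(z)}{N_1(z)}\Big)^{1-\eta}.$$

We show that $\rho(z)<1$. This is clear unless $|\sigma(z)|=\|z\|_1$. In that case $Q=z/\sigma(z)$ is a probability vector in $\mathcal A$. Letting $\alpha\to1$ in (1) gives $H(Q)\le R^*<R_1$. Thus $N_1(Q)\ge1$, by taking $T=Q$, whereas
$$N_2(Q)=\max_{H(T)\ge R_1}2^{-D(T\|Q)}<1.$$
The function $\rho$ is continuous, invariant under scaling and independent of $n$. By compactness, $\rho\le2^{-2\epsilon}$ on $V_{\mathbb C}\setminus\{0\}$ for some $\epsilon>0$.

*Step 4: exact correction.* By Lemma 2, $G$ agrees on $V$ with a polynomial whose coefficients satisfy $|c_T|\le2K(n+1)^q2^{n(h(T)-\epsilon)}$. By (6), for large $n$ we have $|c_T|\le\delta f_T$ for all $T$. For $y^n$ of type $T$, define
$$\phi(y^n)=\frac{f_T+c_T}{(1+\delta)\binom n{nT}}\in[0,1].$$
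Then $\langle v^{\otimes n},\phi\rangle=\sigma(v)^n/(1+\delta)$ for all $v\in V$. A symmetric multilinear form is determined by its diagonal, so
$$\langle v_1\otimes\cdots\otimes v_n,\phi\rangle=\frac{\sigma(v_1)\cdots\sigma(v_n)}{1+\delta}\quad\text{for all }v_1,\dots,v_n\in V.$$
Thus $\phi$ is flat and $\bar\phi\ge1-\delta$. Moreover,
$$\|\phi\|_1\le\sum_Tf_T\le(n+1)^q2^{n(R_1+\eta\log q)}.$$
For general $n$, let $\phi$ ignore the last $n\bmod d$ letters. This multiplies its norm by at most $q^d$, so the norm is at most $2^{nR}$ for large $n$. ∎

Next we turn to the key size. Call a distribution $\lambda$ on $\mathcal Y$ *admissible* if $P_{X|Y}\lambda=P_X$. The admissible distributions form the polytope used in [6]. A vertex of this polytope is supported on linearly independent columns, and hence on at most $r$ symbols.

**Lemma 4.** *(i) A code with key size $M$ exists if and only if $P_Y$ is a finite mixture of admissible distributions, each with support size at most $M$.*

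*(ii) If $P_Y=\sum_up_u\lambda_u$ is a finite mixture of admissible distributions and $\mu=\sum_up_u|\operatorname{supp}\lambda_u|$, then $\kappa(P)\le\log\mu$.*

*Proof.* (i) For a code, the posteriors $P_{Y|C=c}$ are admissible, and each is supported on the range of $\mathcal D(c,\cdot)$. Conversely, given a mixture $\sum_up_u\lambda_u$, draw $U$ from $P(u|y)=p_u\lambda_u(y)/P_Y(y)$, which is flat in $y$. Send $U$ and the position of $Y$ in $\operatorname{supp}\lambda_U$, with the key added to the position modulo $M$.

(ii) Order the labels by support size, and let $\pi$ be the quantile function of $(p_u)$ on $[0,1)$. Let $\lambda$ be admissible for $P^n$, with support $\{z_0,\dots,z_{N-1}\}$. For uniform $\Theta$, put
$$U_i=\pi\big((\Theta+i/N)\bmod1\big),\qquad\lambda'(z_i,y)=\lambda(z_i)\lambda_{U_i}(y).$$
Every realization of $\lambda'$ is admissible for $P^{n+1}$, and $\mathbb E\lambda'=\lambda\otimes P_Y$.

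The function $\theta\mapsto|\operatorname{supp}\lambda_{\pi(\theta)}|$ is nondecreasing, is at most $q$ and has integral $\mu$. It is sampled once in each interval $[i/N,(i+1)/N)$. Hence $|\operatorname{supp}\lambda'|\le N\mu+q$ always. By (i), $M^*(P^{n+1})\le\mu M^*(P^n)+q$. Since $\mu\ge1$, this gives $M^*(P^n)\le(nq+1)\mu^n$. ∎

**Lemma 5.** *If $P$ is not a partition source, then for some $k$ there is an admissible distribution for $P^k$ with support size less than $r^k$.*

*Proof.* We must write $P_X^{\otimes k}$ as a nonnegative combination of fewer than $r^k$ tensor products of columns. Take a vertex of the admissible polytope. If its support size is less than $r$, we are done. Otherwise $P_X=e_1+\dots+e_r$, where the $e_j$ are positive multiples of linearly independent columns.

Some column $a=\sum_jg_je_j$ has at least two nonzero coefficients. We may assume that two of them have the same sign. Indeed, otherwise $a=g_1e_1+g_2e_2$ with $g_1>0>g_2$, after relabelling. We then replace $e_1$ by $a/g_1$ and $e_2$ by $(1-g_2/g_1)e_2$. The old $e_1$ has two positive coefficients in the new basis, and it takes the role of $a$.

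After relabelling and multiplying $a$ by a positive constant, we have $\max_j|g_j|=|g_{j_0}|=1$ and $\gamma:=g_1g_2\in(0,1]$. Put
$$t=\lceil1/\gamma\rceil-1,\qquad\tau=1-t\gamma\in(0,\gamma],\qquad E=e_1\otimes e_2,\qquad A=a\otimes a,$$
and
$$B=\sum_{i=1}^tE^{\otimes(i-1)}\otimes A\otimes E^{\otimes(t-i)}.$$
Expand $P_X^{\otimes2t}-B$ in the product basis, reading each basis word as $t$ pairs of indices.

- The word $E^{\otimes t}$ has coefficient $\tau$.
- A word that differs from it in exactly one pair, with value $(j,l)$ there, has coefficient $1-g_jg_l\ge0$. This vanishes for the $t$ words with $(j,l)=(j_0,j_0)$.
- Every other word has coefficient $1$.

Adding back the $t$ terms of $B$ gives a nonnegative expansion of $P_X^{\otimes2t}$ with at most $r^{2t}$ terms. One of its terms is $\tau E^{\otimes t}$.

Now let $k=2t+2$ and write $P_X^{\otimes k}=\sum_{j,l}e_j\otimes e_l\otimes P_X^{\otimes2t}$. Use the new expansion for $(j,l)=(1,2)$ and $(2,1)$, and the basis expansion for the other pairs. There are at most $r^k$ terms. The term $e_j\otimes e_l\otimes E^{\otimes t}$ has coefficient $\tau$ for these two pairs and coefficient $1$ for the others.

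Subtract $(\tau/\gamma)g_jg_l$ from each of these $r^2$ coefficients, and compensate by adding the single term $(\tau/\gamma)A\otimes E^{\otimes t}$. All coefficients remain nonnegative because $\tau\le\gamma$, and two of them vanish. At most $r^k-1$ terms remain. ∎

Let $\mathcal L(X\to Y)=\log\sum_y\max_xP(y|x)$ denote the maximal leakage.

**Theorem 2.** *For every finite source,*
$$\mathcal L(X\to Y)\le\kappa(P)\le\log r.$$
*The upper bound is attained if and only if $P$ is a partition source. The lower bound is attained whenever $P\in\hat{\mathcal P}_{XY}$.*

*Proof.* Writing $P_Y$ as a mixture of vertices gives $M^*(P)\le r$. For a partition source, the $r$ distinct columns are linearly independent. Every admissible distribution for $P^n$ therefore gives $S^n$ the law $P_S^{\otimes n}$, and it has support size at least $r^n$.

For any other source, take $k$ and an admissible $\lambda$ from Lemma 5. For small $\epsilon>0$ we have $P_Y^{\otimes k}=\epsilon\lambda+(1-\epsilon)\lambda'$ with $\lambda'$ admissible. Decomposing $\lambda'$ into vertices gives a mixture with mean support size less than $r^k$. Lemma 4(ii), applied to $P^k$, gives $\kappa(P)<\log r$.

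For the lower bound, an admissible $\lambda$ satisfies $\lambda(y)P(x|y)\le P_X(x)$ for all $x$ and $y$. Equivalently,
$$\frac{\lambda(y)}{P_Y(y)}\max_xP(y|x)\le\mathbf 1\{\lambda(y)>0\}. \tag{7}$$
Summing over $y$ and averaging over a mixture gives $M^*(P)\ge2^{\mathcal L(X\to Y)}$. Maximal leakage is additive over i.i.d. copies, so the bound follows.

If $P\in\hat{\mathcal P}_{XY}$, take $\lambda_u=P_{Y|U=u}$. Whenever $\lambda_u(y)P(x|y)>0$, the pair $(x,u)$ determines $y$, and so
$$\lambda_u(y)P(x|y)=P(x,y|u)=P(x|u)=P_X(x).$$
Thus (7) holds with equality. Lemma 4(ii) applies with $\mu=2^{\mathcal L(X\to Y)}$. ∎

We can now determine the optimal rate.

**Theorem 3.** *Let $P$ be any finite source.*

*(i) If $M_n\ge n^3r^n$ for all large $n$, then $\frac1n\mathbb L(P^n,M_n)\to R^*$.*

*(ii) For every integer $m\ge r$, and in particular for $m=|\mathcal X|$ and $m=|\mathcal Y|$,*
$$\lim_{n\to\infty}\frac1n\mathbb L(P^n,m^n)=\begin{cases}\log r+\max_jH(Y|S=j),&\text{if }m=r\text{ and }P\text{ is a partition source},\\ R^*,&\text{otherwise.}\end{cases}$$

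*Proof.* (i) The converse is Lemma 1. Let $R>R^*$ and $0<\delta<1$. In the program (3) for $P^n$, place the function $\phi$ of Lemma 3 at level $\lceil nR\rceil$, and place $1-\phi$ at the top level. This gives
$$\Lambda(P^n)\le\lceil nR\rceil+\delta\lceil n\log q\rceil.$$
If $\lceil nR\rceil$ is not below the top level, this bound is trivial. The source $P^n$ has rank $r^n$, so Theorem 1 applies for large $n$ and adds $O(\log n)$ bits. Let $R\to R^*$ and $\delta\to0$.

(ii) The case $m>r$ follows from (i). Suppose that $m=r$ and that $P$ is not a partition source, so that $r\ge2$. By Theorem 2 and Lemma 4(i), for some $k$ there is a code for $P^k$ with key size $r^{k-1}$. Use it on the first $t=\lceil3\log_rn\rceil$ blocks of $k$ letters, at a cost of $O(\log n)$ bits. The other $n'=n-kt$ letters are left with an independent key of size $r^{n'+t}\ge n^3r^{n'}$. Part (i) and Lemma 1 give the claim.

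Finally, let $P$ be a partition source and let $M=r^n$. Each $P_{Y|X=x}$ is a mixture of the $r$ vectors $P_{Y|S=j}$, so these vectors span $V$. Privacy of $X^n$ is therefore equivalent to privacy of $S^n$. Put $H_{\max}=\max_jH(Y|S=j)$.

Every codeword $c$ that occurs must occur under all $r^n$ values of $S^n$. Hence $\mathcal D(c,\cdot)$ maps exactly one key into each class $\{S^n=j^n\}$. It follows that $(C,S^n)$ determines $Y^n$ and that $P(c|y^n)\le r^{-n}$. For every $j^n$,
$$H(C)=H(C|S^n=j^n)\ge H(Y^n|S^n=j^n)+n\log r.$$
Maximizing over $j^n$ proves the converse.

For achievability we use the two-part code of [3]. Fix $0<\epsilon<1$, and put $K=\lceil2^{n(H_{\max}+2\epsilon)}\rceil$ and $K'=\lfloor(1-\epsilon)K\rfloor$. By Chebyshev's inequality, the sequences with $P(y^n|j^n)\ge2^{-n(H_{\max}+\epsilon)}$ have conditional probability $1-o(1)$, uniformly in $j^n$. Thus, for large $n$,
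$$\sum_{y^n}\lfloor KP(y^n|j^n)\rfloor\ge K'\quad\text{for every }j^n.$$
We can therefore generate $P(\cdot|j^n)$ from a uniform point of $[0,1)$ by a map that is constant on each of the first $K'$ intervals of length $1/K$. On the remainder, the map uses at most one interval per sequence.

Let $U$ be the cell of this point in the common refinement of these interval partitions. It has $K'$ equally likely values and at most $q^n$ others, whose total probability is at most $\epsilon+1/K$. It is independent of $S^n$, and $(U,S^n)$ determines $Y^n$. The encoder draws $U$ given $Y^n$ and sends it together with a one-time pad of $S^n$. For each key, the rate is at most $\log r+H_{\max}+\epsilon(2+\log q)+o(1)$. ∎

Our last result concerns the value of $\kappa(P)$ outside the two classes in Theorem 2. Let
$$\mathsf M_d=\sum_{i,j,k\le d}E_{ij}\otimes E_{jk}\otimes E_{ki}$$
be the matrix multiplication tensor, where the $E_{ij}$ are the $d\times d$ matrix units. The exponent of matrix multiplication is $\omega=\inf_{d\ge2}\log_d\operatorname{rank}(\mathsf M_d)$. It is the same over $\mathbb Q$ and $\mathbb R$, and the $n$th Kronecker power of $\mathsf M_d$ is $\mathsf M_{d^n}$ [17, Chs. 14–15].

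For $d\ge2$ we define a source $P_d$. Let $\mathcal Y$ consist of all triples $y=(y_1,y_2,y_3)$ of $d\times d$ integer matrices with entries in $[-2^d,2^d]$, and put $\mathsf t_y=y_1\otimes y_2\otimes y_3$. Let $\mathcal E$ be the set of the $d^3$ triples $(E_{ij},E_{jk},E_{ki})$. With $\epsilon=|\mathcal Y|^{-2}$, let
$$P_Y=\frac{1-\epsilon d^3}{|\mathcal Y|}+\epsilon\,\mathbf 1_{\mathcal E}.$$
The private attribute is $X=(I,Z)$. Here $I$ is uniform over the $d^6$ tensor positions and independent of $Y$, and $Z\in\{-1,1\}$ has conditional mean $2^{-3d}\mathsf t_Y(I)$.

**Theorem 4.** *For every $d\ge2$ we have $\kappa(P_d)\ge\omega\log d$, and*
$$\lim_{d\to\infty}\frac{\kappa(P_d)}{\log d}=\omega.$$

*Proof.* Let $\bar y=(-y_1,y_2,y_3)$, so that $\mathsf t_{\bar y}=-\mathsf t_y$. Then $\mathbb E\,\mathsf t_Y=\epsilon\mathsf M_d$. A distribution $\lambda$ is admissible if and only if $\sum_y\lambda(y)\mathsf t_y=\epsilon\mathsf M_d$.

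The linear map $p\mapsto\big(2^{3d}d^6(p(i,1)-p(i,-1))\big)_i$ sends $P_{X|Y=y}$ to $\mathsf t_y$ and $P_X$ to $\epsilon\mathsf M_d$. Apply its $n$th tensor power to the admissibility equation for $P_d^n$. An admissible distribution with support size $N$ then expresses $\mathsf M_{d^n}$ as a sum of at most $N$ rank-one tensors. By Lemma 4(i), $M^*(P_d^n)\ge d^{n\omega}$.

For the upper bound, fix $\delta>0$. For some $d_0$, the tensor $\mathsf M_{d_0}$ has a rational decomposition with at most $d_0^{\omega+\delta}$ terms. After clearing denominators, the terms have integer factors and a common coefficient in $(0,1]$. Take the Kronecker power of order $\lceil\log_{d_0}d\rceil$ and restrict it to $d\times d$ matrices. The entries of the factors are polynomially bounded in $d$, so they are at most $2^d$ in absolute value for large $d$. This gives $f:\mathcal Y\to[0,\infty)$ with
$$\sum_yf(y)\mathsf t_y=\mathsf M_d,\qquad\max(|\operatorname{supp}f|,\|f\|_1)\le N:=(d_0d)^{\omega+\delta}.$$

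Put $p=d^{-3}$ and $f'(y)=\big(\mathbf 1_{\mathcal E}(y)+(1-p)f(\bar y)\big)/p$. Then $\sum_yf'(y)\mathsf t_y=\mathsf M_d$ as well. Let $F$ equal $f'$ with probability $p$ and $f$ otherwise. The function $\nu=P_Y-\epsilon\,\mathbb EF$ satisfies
$$\nu(y)=\frac{1-\epsilon d^3}{|\mathcal Y|}-\epsilon(1-p)\big(f(y)+f(\bar y)\big)=\nu(\bar y).$$
For large $d$ we have $\nu>0$ and $\epsilon\|F\|_1<1$. Draw $y$ from $\nu/\|\nu\|_1$, independently of $F$, and put
$$\lambda=\epsilon F+\tfrac12(1-\epsilon\|F\|_1)\big(\mathbf 1_{\{y\}}+\mathbf 1_{\{\bar y\}}\big).$$
Every realization of $\lambda$ is admissible, and $\mathbb E\lambda=P_Y$. The mean support size is at most $N+pd^3+2=N+3$. Lemma 4(ii) gives $\kappa(P_d)\le\log(N+3)$. Let $d\to\infty$ and then $\delta\to0$. ∎

**Remark 1.** For $P_d$ we have $P(x|y)\le4P_X(x)$, so $\mathcal L(X\to Y)\le2$. Thus the key rate needed for exact privacy can be arbitrarily large even when $Y$ leaks at most two bits about $X$.

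## IV. Comparison

We compare Theorem 3 with the bounds in [5] and [3].

### Case 1: $|\mathcal Y|\le|\mathcal X|$

Here [5] applies a one-time pad to $Y$, which has rate $\log q$. With key size $q^n$, this is rate-optimal if and only if the uniform distribution lies in $\mathcal A$.

Sufficiency follows from Lemma 1. If the uniform distribution is not in $\mathcal A$, then $r<q$ and there is $g\perp V$ with $\sigma(g)<0$. Scale $g$ so that $|g|\le1$ and $\sum_ye^{g(y)}<q$. Let $\beta=\alpha/(\alpha-1)$. For $v\in\mathcal A$, Hölder's inequality applied to $\langle v,1+g/\beta\rangle=1$ gives
$$H_\alpha(v)\le\log\sum_y(1+g(y)/\beta)^\beta\le\log\sum_ye^{g(y)}.$$
Hence $R^*<\log q$, and Theorem 3 gives a strictly better code.

### Case 2: $X=f(Y)$

The vectors $P_{Y|X=x}$ have disjoint supports. For fixed $\alpha$, the optimal $v$ in (1) weights them in proportion to $2^{H_\alpha(P_{Y|X=x})}$. Letting $\alpha\to1$ gives
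$$R^*=\log\sum_x2^{H(Y|X=x)}.$$
With key size exactly $|\mathcal X|^n$, the rate is $\log|\mathcal X|+\max_xH(Y|X=x)$. So $O(\log n)$ additional key bits lower the rate, unless all the entropies $H(Y|X=x)$ are equal.

**Example 1.** In [5, Example 1], the two conditional distributions are $(\frac16,\frac13,\frac12)$ and $(\frac12,\frac14,\frac14)$. Applied to long blocks, the construction given there uses $H(U)+1\approx2.9591$ bits per letter. The optimal rate with the same key is $2.5$. With $O(\log n)$ additional key bits it is approximately $2.4797$.

### Case 3: $X$ is not determined by $Y$

The next example shows that the signed vectors in (1) are needed, even for binary $X$.

**Example 2.** Let $\mathcal Y$ consist of a symbol $0$ and two further disjoint sets of size $N$, with uniform distributions $u_1$ and $u_2$. For $0<\epsilon<\frac12$, let
$$P_{Y|X=1}=(1-2\epsilon)\mathbf 1_{\{0\}}+2\epsilon u_1,\qquad P_{Y|X=2}=(1-\epsilon)\mathbf 1_{\{0\}}+\epsilon u_2.$$
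Every probability vector in $\mathcal A$ has entropy at most $1+2\epsilon\log(2N)$. However, $\mathcal A$ also contains
$$v=2(1-\epsilon)u_1-(1-2\epsilon)u_2,$$
whose entries are at most $2/N$ in absolute value. Letting $\alpha\to\infty$ gives $R^*\ge\log N-1$.

In contrast, the two-part bound of [3], restated in [5, Theorem 2], is at most
$$2+\sum_xH(Y|X=x)\le4+3\epsilon\log N.$$
For small $\epsilon$ and large $N$, that bound can therefore hold only for an encoder that observes $X$. Without this access, almost no compression is possible for any key size.

## V. Conclusion

We have found the optimal rate of lossless zero-leakage compression for every finite i.i.d. source, when a randomized encoder sees only the useful data and the key has at least $\operatorname{rank}(P_{X|Y})$ values per letter. We have also determined when a smaller key rate is possible, and found the least key rate on $\hat{\mathcal P}_{XY}$. For general sources, the least key rate encodes the exponent of matrix multiplication. Our codes are not claimed to be computationally efficient, and the optimal compression rate for key rates between $\kappa(P)$ and $\log r$ remains open.
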